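# Pipelined Traffic Allocation for Multi-Hop Networks with Buffers: Exact Latency for Homogeneous Networks and a Factor of Three in General

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the latency of a divisible file in a tandem network with $n$ buffered full-duplex relays, parallel channels of fixed capacities, and one splitting vector per hop. Yang, Haenggi, and Xiao gave a recursion for the minimum latency in this model. We show that, unless relays must wait for end-to-end delivery between fractions, their recursion is optimal only if every hop before the last two has a single channel. In the worst case it loses a factor of $n$. For arbitrary capacities, we give a water-filling allocation whose latency is at most three times the minimum, and we prove that exact minimization is NP-hard with four relays. For homogeneous networks with $m\ge2$ identical channels per hop, we determine the minimum latency and an optimal allocation exactly, for all $m$ and $n$. This minimum is bounded in $n$, whereas the earlier latency grows as $n^{1/m}$.

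## I. INTRODUCTION

### A. Background and Motivation

Relays extend the range of a millimeter-wave link, and directional antennas can provide several channels in each hop. If every node divides each received fraction among its outgoing channels, the choice of proportions has two effects:

(i) It determines how long a fraction occupies the hop, and hence the rate at which the buffer is emptied.

(ii) It determines the sizes of the fractions further downstream, and hence the time lost by storing each of them before forwarding it.

Different hops work concurrently, so the first effect is governed by the slowest hop, while the second accumulates along the route. A low-latency allocation has to control the two separately.

### B. Related Works

The model is due to Yang, Haenggi, and Xiao [1]. They solved the two-hop problem and extended the solution recursively, replacing all downstream hops by one equivalent channel. Their main result, [1, Theorem 2], states that the resulting *global allocation* minimizes the latency. We know of no later improvement for this model. A related network with two small cells was optimized by search in [2].

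Equivalent servers are standard in divisible load theory [3]. Geometric fraction sizes are classical in lot streaming [4], and flow shops with the same sublots on every machine were treated in [5]. Fragmentation for store-and-forward pipelines with overheads was studied in [6]. In the present problem, by contrast, parallel channels subdivide the fractions again at every hop.

We borrow two ideas from scheduling. One is to compare latency with congestion and dilation, as in packet routing [7]. The other is the hardness of the three-machine proportionate flow shop with a slow middle machine, due to Hou and Hoogeveen [8].

### C. Objective and Contributions

Our objective is the true minimum of the latency defined in [1], over the same class of allocations.

- We characterize the networks for which the global allocation is optimal. Its worst-case ratio to the minimum is exactly $n$ (Theorem 1).
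- For arbitrary capacities, we reduce this ratio to at most 3, independently of $n$ (Theorem 2). If no channel has more than $\varepsilon$ times the smallest sum capacity of a relay's outgoing hop, another allocation has ratio $1+O(\varepsilon)$ (Theorem 3).
- We prove that exact minimization is NP-hard for $n=4$ (Theorem 4). Unless P = NP, no polynomial-time recursion gives the minimum for general capacities.
- For homogeneous networks, we express the exact minimum as the least of fewer than $2mn$ explicit numbers and give an optimal allocation (Theorem 5).

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the model and labeling of [1], and write $[N]=\{1,\dots,N\}$. The source is node $n+1$, where $n\ge1$, and the destination is node 0. Hop $h$ leads from node $h+1$ to node $h$. It has $m_h$ channels with capacities $C_{h,k}>0$. Put

$$S_h=\sum_k C_{h,k},\qquad \hat C_h=\max_k C_{h,k},\qquad B=\min_{h<n}S_h .$$

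An allocation assigns to each hop a probability vector $\underline\alpha_h=(\alpha_{h,k})_k$. Node $h+1$ serves completely received fractions one at a time, in order of arrival. It divides a fraction of size $x$ into pieces of sizes $x\alpha_{h,k}$, which start simultaneously on their channels. It is free again when all these pieces have reached node $h$. Relays are full-duplex, fractions are never merged, and there is no overhead per fraction.

Let $t_{h,k}=\alpha_{h,k}/C_{h,k}$. We number the channels in order of arrival, so that $t_{h,1}\le\dots\le t_{h,m_h}$. Ties are resolved by a priority list chosen with the allocation. This convention does not affect the infimum of the latency, since an arbitrarily small perturbation enforces any such list. An unused channel carries a piece of size zero, which delays nothing. Define

$$p_h=\max_k t_{h,k},\qquad a_h=\max_k\alpha_{h,k},\qquad A_{h,k}=\sum_{i<k}\alpha_{h,i},\qquad X_h=\prod_{i=h+1}^n a_i .$$

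Thus $p_h\ge1/S_h$ is the service time per unit of data, and $X_h$ is the size of the largest fraction served in hop $h$.

### B. Problem Formulation

Let $w$ be a fraction served in hop $h\ge1$, with size $x_w$ and starting time $\sigma(w)$. Its $k$th piece $wk$ starts service in hop $h-1$ at

$$\sigma(wk)=\max\{\sigma(w)+x_wt_{h,k},\ \sigma(v)+x_vp_{h-1}\},\tag{1}$$

where $v$ is the fraction immediately before $wk$ in that hop. The second term is absent for the first fraction. The file has size 1 and starts at time 0.

**Definition 1** (End-to-End Latency). *The latency $\tau_n$ is the time at which the last service in hop 0 ends, and $\tau_n^*$ is its minimum over all allocations. For $h<n$, $\tau_h$ is the latency of a unit file in the subnetwork of hops $h,\dots,0$, under the same vectors.*

The minimum exists because, for each ordering of the channels, $\tau_n$ is continuous on a compact set.

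As an example, take $n=2$ and two unit-capacity channels per hop. The value in [1, Theorem 2] is $361/290\approx1.245$. Consider instead

$$\underline\alpha_2=(5/13,\,8/13),\qquad \underline\alpha_1=(2/5,\,3/5),\qquad \underline\alpha_0=(1/2,\,1/2).$$

In units of $1/65$, node 1 receives fractions of sizes $10,15,16,24$ at times $35,40,56,64$. It finishes sending them at times $40,47.5,64,76$. The latency is therefore $76/65\approx1.169$.

Here node 2 starts its second fraction while node 1 is still forwarding the first. The equivalent channel in [1] excludes this overlap. It would be exact under the additional rule that a relay stays idle until its previous fraction has reached the destination.

## III. TRAFFIC ALLOCATION FOR GENERAL MULTI-HOP NETWORKS

We first bound the latency of an arbitrary allocation. We then evaluate the global allocation, present two new schemes, and discuss complexity.

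### A. Bounds on the Latency

For $x>0$, define

$$b_h(x)=\max_k\{t_{h,k}-xA_{h,k}\}\ge0,\qquad f_h(x)=\frac{x}{1-\prod_k(1+C_{h,k}x)^{-1}} .$$

Call $\underline\alpha_h$ *$x$-balanced* if $t_{h,k+1}=t_{h,k}+x\alpha_{h,k}$ for all $k<m_h$. For any numbering of the channels, this determines a positive probability vector. The first lemma restates [1, Lemma 2].

**Lemma 1.** *Every allocation satisfies $x+b_h(x)\ge f_h(x)$. For an $x$-balanced allocation, $t_{h,k}+x(1-A_{h,k})=f_h(x)$ for all $k$.*

*Proof.* Let $R_k=b_h(x)+xA_{h,k}$ for $k\in[m_h+1]$. Since $\alpha_{h,k}\le C_{h,k}R_k$, we have $R_{k+1}\le(1+C_{h,k}x)R_k$. Hence $b_h(x)+x\le b_h(x)\prod_k(1+C_{h,k}x)$, which is the claim. For a balanced allocation, $t_{h,k}-xA_{h,k}$ is constant in $k$, so every step is an equality. □

**Lemma 2.** *Every allocation satisfies*

$$\tau_n\ge\max_h p_h,\qquad \tau_n\ge\sum_{h=0}^n X_ha_h/\hat C_h,\tag{2}$$

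$$\tau_n\ge f_n(1/B),\tag{3}$$

*and, for $h\ge1$ and $i\le j$,*

$$\tau_h\ge t_{h,i}+p_{h-1}(A_{h,j}-A_{h,i})+\alpha_{h,j}\tau_{h-1}.\tag{4}$$

*Proof.* Hop $h$ is busy for a total time $p_h$. Following a largest piece at every split gives consecutive transmissions of durations at least $X_ha_h/\hat C_h$. This proves (2).

An amount $1-A_{n,k}$ of data reaches node $n$ no earlier than $t_{n,k}$, and must then cross a hop of sum capacity $B$. Thus $\tau_n\ge1/B+b_n(1/B)$, and Lemma 1 gives (3).

Node $h$ serves fractions $i,\dots,j-1$ after time $t_{h,i}$ and before it starts fraction $j$. In an empty subnetwork, fraction $j$ would then need time $\alpha_{h,j}\tau_{h-1}$. By (1), other fractions can only delay it, which proves (4). □

The next bound charges the congestion of the whole network only once.

**Lemma 3.** *If $p_h\le P$ for all $h<n$, then*

$$\tau_n\le P+\sum_{h=1}^n X_hb_h(P).\tag{5}$$

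*Proof.* Let $L(w)$ be the total size of the fractions served before $w$ in its hop. In the notation of (1),

$$L(wk)=L(w)+x_wA_{h,k}=L(v)+x_v.\tag{6}$$

We claim that every fraction $w$ served in hop $h$ satisfies

$$\sigma(w)\le PL(w)+\sum_{i>h}X_ib_i(P).$$

This is trivial for $h=n$. Proceed downstream, and within each hop in order of service. The first term of (1) obeys the bound for $wk$ by (6) and the inequality $x_wt_{h,k}\le Px_wA_{h,k}+X_hb_h(P)$. The second obeys it by (6) and $p_{h-1}\le P$. The last fraction in hop 0 has $L(w)+x_w=1$ and service time at most $Px_w$, which gives (5). □

### B. Latency under Global Allocation

The scheme $\mathcal M_{\rm global}$ of [1] uses $\alpha_{0,k}=C_{0,k}/S_0$ in hop 0 and a $G_{h-1}$-balanced vector in each hop $h\ge1$, where

$$G_0=1/S_0,\qquad G_h=f_h(G_{h-1}).\tag{7}$$

This is the recursion of [1, Theorem 2] with its telescoping sum evaluated.

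**Theorem 1.** *The latency of $\mathcal M_{\rm global}$ is $G_n$. It equals $\tau_n^*$ if and only if $m_h=1$ for all $h\ge2$. The supremum of $G_n/\tau_n^*$ over all networks with $n$ relays is $n$.*

*Proof.* See Appendix A. □

### C. Latency under Pipelined Allocation

We now give all hops a common time budget $P$, and let each hop make its largest piece as small as that budget permits. Let $P_0=\max_{0\le h\le n}1/S_h$. For $P\ge P_0$, define the water level

$$\lambda_h(P)=\min\Big\{\lambda:\sum_k\min\{\lambda,PC_{h,k}\}\ge1\Big\}=\max_{j\in[m_h]}\frac{1-PR_{h,j}}{j},\tag{8}$$

where $R_{h,j}$ is the sum of the $m_h-j$ smallest capacities in hop $h$. The two expressions agree because the sum in (8) equals $\min_{0\le j\le m_h}(j\lambda+PR_{h,j})$. Comparison with the proportional vector $(C_{h,k}/S_h)_k$ shows that $\lambda_h(P)\le\hat C_h/S_h$. Put

$$D(P)=\sum_{h=0}^n\frac1{\hat C_h}\prod_{i=h}^n\lambda_i(P),\qquad T=\min\{P\ge P_0:D(P)\le P\}.$$

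The function $D$ is continuous, nonincreasing, and at most $(n+1)P_0$. Hence $T$ exists and lies in $[P_0,(n+1)P_0]$.

The scheme $\mathcal M_{\rm water}(P)$ uses

$$\alpha_{h,k}=\min\{\lambda_h(P),\,PC_{h,k}\}$$

and resolves ties in favor of faster channels.

**Theorem 2.** *For every network and every $P\ge P_0$, the latency of $\mathcal M_{\rm water}(P)$ is at most $2P+D(P)$. Moreover,*

$$T\le\tau_n^*\le3T,$$

*and the latency of $\mathcal M_{\rm water}(T)$ is at most $3\tau_n^*$.*

*Proof.* Consider any allocation, with latency $\tau$. The first bound in (2) gives $\tau\ge P_0$ and $\alpha_{h,k}\le\min\{a_h,\tau C_{h,k}\}$. Summing over $k$ shows that $a_h\ge\lambda_h(\tau)$. The second bound in (2) now gives $\tau\ge D(\tau)$, so $\tau\ge T$.

Under $\mathcal M_{\rm water}(P)$, we have $t_{h,k}=\min\{\lambda_h(P)/C_{h,k},P\}$. The pieces therefore arrive in order of decreasing capacity, and $p_h\le P$. Since $\lambda_h(P)\le P\hat C_h$, the first piece has relative size $a_h=\lambda_h(P)$, and $t_{h,1}=a_h/\hat C_h$. For $k\ge2$ we have $A_{h,k}\ge a_h$. Consequently,

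$$b_h(P)\le a_h/\hat C_h+P(1-a_h).$$

The sum $\sum_{h=1}^nX_h(1-a_h)$ telescopes to $1-X_0\le1$. Lemma 3 thus bounds the latency by $2P+D(P)$, which is at most $3T$ for $P=T$. □

When each hop consists of many narrow channels, the lower bound (3) is almost attained.

**Theorem 3.** *Let $0<\varepsilon<1$. Suppose that $\hat C_n\le\varepsilon B$ and that $\hat C_h\le\varepsilon S_h$ for $1\le h<n$. Then*

$$f_n(1/B)\le\tau_n^*\le\Big(1+\frac{\varepsilon}{1-\varepsilon^2}\Big)f_n(1/B).$$

*The upper bound holds for a $(1/B)$-balanced vector at the source and $\alpha_{h,k}=C_{h,k}/S_h$ at the relays.*

*Proof.* Put $P=1/B$ and use the stated allocation. Lemma 1 gives $P+b_n(P)=f_n(P)$ and $\alpha_{n,k}(C_{n,k}^{-1}+P)\le f_n(P)$. Hence $a_nP\le f_n(P)\,\varepsilon/(1+\varepsilon)$.

For $h<n$ we have $b_h(P)\le p_h\le P$, and for $1\le h<n$ we have $a_h\le\varepsilon$. The terms with $h<n$ in (5) therefore sum to at most $a_nP/(1-\varepsilon)$. This proves the upper bound, and the lower bound is (3). □

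### D. Computational Complexity

Once the capacities are sorted, evaluating $D(P)$ takes $O(\sum_hm_h)$ operations. For $0<\delta<1$, bisection finds $P\in[T,(1+\delta)T]$ with $O(\log((n+1)/\delta))$ evaluations. The latency of $\mathcal M_{\rm water}(P)$ is then at most $(3+2\delta)\tau_n^*$. Exact minimization is harder.

**Theorem 4.** *Given rational capacities and a rational number $\theta$, both encoded in binary, deciding whether $\tau_4^*\le\theta$ is NP-hard.*

*Proof.* See Appendix B. □

## IV. EXACT LATENCY AND PERFORMANCE GAIN IN HOMOGENEOUS NETWORKS

In this section $m_h=m\ge2$ and $C_{h,k}=C$ for all $h$ and $k$. This is the setting in which [1] measures the performance gain.

### A. Minimum Latency

For $s\in[m]$ and $p>0$, let

$$Z_s(p)=m-s+\sum_{i=0}^{s-1}(1+p)^{-i}.$$

Given $\underline s=(s_n,\dots,s_1)\in[m]^n$, set $q_0=u_0=1/m$ and

$$q_h=\frac1{Z_{s_h}(q_{h-1})},\qquad u_h=q_h\big(1+(m-s_h)q_{h-1}+u_{h-1}\big).\tag{9}$$

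Let $\mathcal S$ consist of the sequences with $s_n\ge\dots\ge s_1$ such that $s_h\le3$ for $h\le n-1$ and $s_h\le2$ for $h\le n-2$. There are at most $m(2n-1)$ of them.

**Theorem 5.** *For a homogeneous network with any $m\ge2$ and $n\ge1$,*

$$\tau_n^*=\frac1C\min_{\underline s\in\mathcal S}u_n(\underline s).$$

*A minimizing sequence gives the optimal allocation*

$$\alpha_{0,k}=\frac1m,\qquad \alpha_{h,k}=q_h(1+q_{h-1})^{-\max\{s_h-k,\,0\}}\quad(h\ge1).\tag{10}$$

*Proof.* See Appendix C. □

In (10), the pieces grow geometrically up to index $s_h$ and are equal from there on. Their ratio depends on the service time of the next hop, whereas in $\mathcal M_{\rm global}$ it depends on the entire downstream latency. The first relay uses at most two pieces smaller than its largest, and every later relay uses at most one.

**Corollary 1.** *For $m=2$, the values of $C\tau_n^*$ at $n=1,2,3$ are $9/10$, $76/65$, and $2961/2210$. For $n\ge4$,*

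$$C\tau_n^*=\frac32-\frac65\,2^{-n}.$$

*Proof.* A sequence in $\mathcal S$ consists of $r$ twos followed by ones. The cases $n\le3$ follow by evaluating (9), with the minimum at $r=n$. For any $n$, the choice $r=0$ gives $\frac32-2^{-n}$, and $r=1$ gives $\frac32-\frac652^{-n}$.

If $r\ge2$, then $q_n\ge8/13$, so $u_n\ge\frac8{13}(1+C\tau_{n-1}^*)$. For $n=4$ this exceeds $1.43$, while $r=1$ gives $1.425$. For $n\ge5$ it exceeds the value for $r=1$ by $\frac1{26}-\frac{18}{65}2^{-n}>0$, by induction. □

### B. Asymptotic Performance Gain

As in [1], we take as reference the latency $(n+1)/(mC)$ of the local allocation, which moves the whole file one hop at a time. Let $\rho^*(n,m)=(n+1)/(mC\tau_n^*)$.

**Corollary 2.** *For all $n\ge1$ and $m\ge2$,*

$$G_1\le\tau_n^*\le\Big(1+\frac m{m^2-1}\Big)G_1,\qquad G_1=\frac1{mC\,\big(1-(1+1/m)^{-m}\big)}.$$

*In particular, $\lim_{m\to\infty}\rho^*(n,m)=(1-e^{-1})(n+1)$. In contrast, $CG_n\sim(mn)^{1/m}$ for fixed $m$ as $n\to\infty$.*

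*Proof.* The bounds, and hence the limit, follow from Theorem 3 with $\varepsilon=1/m$. By (7), $v_h=CG_h$ satisfies $v_{h+1}=v_h+v_h/((1+v_h)^m-1)$. Thus $v_h\to\infty$ and $v_{h+1}^m-v_h^m\to m$. □

For fixed $m$, the optimal gain is therefore of order $n$, while the gain of $\mathcal M_{\rm global}$ is of order $n^{1-1/m}$.

## V. PERFORMANCE EVALUATION

Table I evaluates (7) and Corollary 1. The global allocation is optimal with one relay. With nine relays, its latency is twice the minimum.

TABLE I. Latency for $m=2$ and $C=1$.

| $n$ | 1 | 2 | 3 | 4 | 9 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Local allocation [1] | 1.000 | 1.500 | 2.000 | 2.500 | 5.000 | $\sim n/2$ |
| Global allocation [1] | 0.900 | 1.245 | 1.553 | 1.834 | 2.998 | $\sim\sqrt{2n}$ |
| Minimum $\tau_n^*$ | 0.900 | 1.169 | 1.340 | 1.425 | 1.498 | $3/2$ |

## VI. CONCLUSIONS

A chain of buffered hops can accept a new fraction before it has delivered the previous one. Using this overlap lowers the worst-case ratio to the minimum latency from $n$ to at most 3. In homogeneous networks with at least two channels per hop, it leads to the exact minimum, which is bounded in the number of relays.

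These results assume fixed capacities, one splitting vector per hop, and infinite divisibility without overhead. We do not claim that the factor 3 is best possible. In particular, Theorem 4 leaves open whether general networks admit an approximation scheme.

## APPENDIX A
## PROOF OF THEOREM 1

Hop 0 has latency $G_0$. Suppose that hops $h-1,\dots,0$ have latency $G_{h-1}$. With a $G_{h-1}$-balanced vector in hop $h$, each fraction after the first reaches node $h$ exactly when its predecessor has been delivered. The latency is thus $\alpha_{h,m_h}(C_{h,m_h}^{-1}+G_{h-1})$, which equals $G_h$ by Lemma 1.

By (3), $\tau_1^*=G_1$. Adding a single-channel hop at the source end increases both the minimum and (7) by the reciprocal of its capacity. For the characterization, it therefore suffices to show that $\tau_n^*<G_n$ when $n\ge2$ and $m_n\ge2$.

Under $\mathcal M_{\rm global}$, let the last fraction sent by the source have size $\alpha<1$ and reach node $n$ at time $t$. The earlier fractions leave hop 0 at time $t$, and leave hops $n-1,\dots,1$ strictly before $t$. Since $n\ge2$, the last fraction first uses hop 0 strictly after $t$.

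If we shrink the last fraction by a sufficiently small $\delta>0$, it thus still arrives last and never waits for earlier data. A file of size $1-\delta$ is then delivered at time $G_n(1-\delta/\alpha)$. Rescaling gives

$$\tau_n^*\le G_n\frac{1-\delta/\alpha}{1-\delta}<G_n.$$

For the ratio, the inequality $\prod_k(1+C_{h,k}x)\ge1+S_hx$ gives $f_h(x)\le x+1/S_h$, so $G_{n-1}\le n/B$. By Lemma 1, $f_n$ is a minimum of nondecreasing functions and is thus nondecreasing. Also, $f_n(x)/x$ is decreasing. With (3), we obtain

$$G_n\le f_n(n/B)\le nf_n(1/B)\le n\tau_n^*.$$

Finally, give hop $n$ a total of $M$ unit-capacity channels, and give every other hop one. Then $G_n\ge G_{n-1}=n$, while equal splitting has latency $1+n/M$. Letting $M\to\infty$ shows that the supremum is $n$.

## APPENDIX B
## PROOF OF THEOREM 4

The following problem is NP-complete [9, problem SP12]: given positive integers $c_1,\dots,c_{2r}$ with sum $2W$, decide whether some $r$ of them have sum $W$. We first encode it in a flow shop of the type studied in [8]. We then add two hops that force the required fraction sizes.

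*1) The flow shop:* Let $N=2W+1$. Form $2r+3$ weights: the numbers $N+c_i$, two copies of $N$, and one large weight $Q=(r+2)N+W$. The weights other than $Q$ sum to $2(Q-N)$. Let $Y$ be the total weight, let $y_k$ be the weights divided by $Y$, and put $K=2+2N/Y\le3$.

Suppose that fractions $x_1,x_2,\dots$ of total size 1 are available at time 0. Let them cross three single-channel hops with service times $1,2,1$ per unit. Unrolling (1) gives the completion time

$$\begin{aligned}H(x)&=\max_{i\le j}\Big\{\sum_{k\le i}x_k+2\sum_{i\le k\le j}x_k+\sum_{k\ge j}x_k\Big\}\\&=2+\max_{i\le j}\Big\{\Big(x_i-\sum_{k<i}x_k\Big)+\Big(x_j-\sum_{k>j}x_k\Big)\Big\}.\end{aligned}$$

In a yes-instance, order the weights as follows: $N$, one half of the partition, $Q$, the other half, $N$. Each parenthesis is at most $N/Y$, with equality at the ends. Hence $H(y)=K$.

Conversely, suppose that some order has $H(y)\le K$. Taking $i$ first and $j$ last shows that both end weights equal $N$. Taking one index at $Q$ and the other at an end shows that the weight on each side of $Q$ is at least $Q-N$. Both sides therefore weigh exactly $(r+1)N+W$. Since $N>2W$, each side contains $r$ of the weights $N+c_i$, and their $c_i$ sum to $W$.

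By integrality, every order in a no-instance thus has $H(y)\ge K+1/Y$.

*2) The network:* Let $\eta=1/(1000Y^2)$. Hop 4 has two channels, of capacities $\eta^{-4}$ and $\eta^{-2}$. Hop 3 has capacities $y_k$. Hops 2, 1, and 0 have one channel each, of capacities $1/\eta$, $1/(2\eta)$, and $1/\eta$. Set

$$\theta=1+\eta^2\Big(K+\frac1{2Y}\Big)^2 .$$

All these numbers have polynomial length.

*3) Yes-instances:* Use $\alpha_{3,k}=y_k$, with the order above as the priority list. Then $p_3=1$ and $\tau_3=1+\eta K$. Let the source send $x_1=1/(1+\eta K)$ on its fast channel and $x_2=\eta Kx_1$ on the other.

The first fraction arrives at time $t=\eta^4x_1$, and the second arrives while the first is being served. The second leaves hop 3 at time $t+1$, exactly when the first has been delivered. Hence

$$\tau_4=t+1+\eta Kx_2\le1+\eta^2K^2+\eta^4\le\theta .$$

*4) No-instances:* Suppose that $\tau_4\le\theta$, and let $\delta=16\eta^2$. By (2), $p_3\le1+\delta$, so $\alpha_{3,k}\le(1+\delta)y_k$. Both vectors sum to 1, and therefore

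$$\sum_k|\alpha_{3,k}-y_k|\le2\delta,\qquad t_{3,k}\ge\frac{y_k-\delta}{y_k}\ge1-\delta Y .$$

The coefficients in the first expression for $H$ lie between 0 and 4. Consequently,

$$\tau_3\ge1-\delta Y+\eta\,(K+1/Y-8\delta)\ge1+d,\qquad d=\eta\,(K+0.9/Y).$$

Let $x$ be the size of the first fraction to arrive at node 4. By (4) and $p_3\ge1$,

$$\tau_4\ge\max\{x(1+d),\ x+(1-x)(1+d)\}\ge1+\frac{d^2}{1+2d}.$$

Since $d\le4\eta$, we have $d/\sqrt{1+2d}\ge d-d^2>\eta(K+1/(2Y))$. Thus $\tau_4>\theta$, a contradiction.

## APPENDIX C
## PROOF OF THEOREM 5

Scale time so that $C=1$. Then $t_{h,k}=\alpha_{h,k}$ is nondecreasing in $k$, and $p_h=a_h=\alpha_{h,m}$. Define

$$V_s(p,\ell)=\frac1{Z_s(p)}\big(1,\ 1+(m-s)p+\ell\big),$$

so that (9) reads $(q_h,u_h)=V_{s_h}(q_{h-1},u_{h-1})$. The function $Z_s(p)$ is convex and nonincreasing in $p$. It is strictly decreasing in $s$, and $Z_1=m$. For $p>0$ and $\ell\ge0$, both coordinates of $V_s$ are nondecreasing in $p$ and $\ell$.

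*1) One hop:* We claim that, for any allocation and $h\ge1$, the point $(a_h,\tau_h)$ is coordinatewise at least some convex combination of the points $V_s(a_{h-1},\tau_{h-1})$, $s\in[m]$.

Write $a=a_h$, $p=a_{h-1}$, $\ell=\tau_{h-1}$, and $b=b_h(p)$. Maximizing (4) over $i$, with $j=m$, gives

$$\tau_h\ge b+p(1-a)+a\ell .$$

Let $\Gamma_s(p)=\sum_{i=0}^{s-1}(1+p)^i$. Since $\alpha_{h,k}\le b+pA_{h,k}$, the first $s$ entries sum to at most $b\,\Gamma_s(p)$. The other entries are at most $a$. Hence, for $1\le s<m$,

$$\tau_h\ge\frac{1-(m-s)a}{\Gamma_s(p)}+p(1-a)+a\ell .\tag{11}$$

Now consider the vector with entries $a(1+p)^{-\max\{s-k,0\}}$, where $s\in[m]$ and $a=1/Z_s(p)$. For this vector, $\alpha_{h,k}-pA_{h,k}$ is constant for $k\le s$ and decreases afterwards. Thus

$$b=\alpha_{h,1},\qquad b+p(1-a)=a\,(1+(m-s)p).\tag{12}$$

For the vectors with parameters $s$ and $s+1$, the first $s$ entries sum to exactly $b\,\Gamma_s(p)$, and the others equal $a$. The right side of (11), as a function of $a$, is therefore the line through $V_s(p,\ell)$ and $V_{s+1}(p,\ell)$.

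This proves the claim for $1/m\le a\le1/Z_m(p)$. For larger $a$, (4) with $i=j=m$ gives $\tau_h\ge a(1+\ell)$, so $(a,\tau_h)\ge V_m(p,\ell)$.

*2) Lower bound:* Call a function $\psi:(0,\infty)\to[0,\infty)$ admissible if it is convex and nonincreasing. We prove the following by induction on $h$:

> If $\psi$ is admissible and $u_h\ge\psi(q_h)$ for all sequences in $[m]^h$, then $\tau_h\ge\psi(a_h)$ for all allocations.

For $h=0$, we have $\tau_0=a_0\ge1/m\ge\psi(1/m)\ge\psi(a_0)$. For $h\ge1$, put

$$\tilde\psi(p)=\max\Big\{0,\ \max_{s\in[m]}\big[Z_s(p)\,\psi(1/Z_s(p))-1-(m-s)p\big]\Big\}.$$

The map $z\mapsto z\psi(1/z)$ is convex, being a perspective of $\psi$. It is also nondecreasing, being a product of nonnegative nondecreasing functions. Its composition with $Z_s$ is thus convex and nonincreasing, so $\tilde\psi$ is admissible.

For $\ell\ge0$, the inequality $\ell\ge\tilde\psi(p)$ says exactly that all the points $V_s(p,\ell)$ lie in the epigraph of $\psi$. The hypothesis therefore gives $u_{h-1}\ge\tilde\psi(q_{h-1})$ for all sequences. By induction, $\tau_{h-1}\ge\tilde\psi(a_{h-1})$, so all the points $V_s(a_{h-1},\tau_{h-1})$ lie in the epigraph of $\psi$. This epigraph is convex and is preserved by increasing either coordinate. By part 1, it contains $(a_h,\tau_h)$, which completes the induction.

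Taking $\psi$ constant yields

$$\tau_n^*\ge\min_{\underline s\in[m]^n}u_n(\underline s).\tag{13}$$

*3) Reduction to $\mathcal S$:* Among the minimizers in (13), choose one with the least $\sum_hs_h$. Suppose that $s_h=j+1\ge2$ for some $h<n$, and write $s=s_{h+1}$ and $d=m-j\ge1$. We examine the effect of replacing $s_h$ by $j$.

Let $(p,\ell)$ run along the segment from $V_j(q_{h-1},u_{h-1})$ to $V_{j+1}(q_{h-1},u_{h-1})$. On this segment $p$ increases, $p\le1/d$, and $\ell\ge p$. By (11), its slope is

$$u_{h-1}-q_{h-1}-\frac d{\Gamma_j(q_{h-1})}\ge-\frac dj .$$

Let $\phi(p)$ be the second coordinate of $V_s(p,\ell)$ along the segment, and put $y=1/(1+p)\ge d/(d+1)$. Differentiating and using $\phi\ge(1+p)/Z_s(p)$, we obtain

$$Z_s(p)\,\phi'(p)\ge\mu-\frac dj,\qquad \mu=m-s+\frac1{Z_s(p)}\sum_{i=0}^{s-1}iy^i .$$

If $\mu\ge d/j$ throughout the segment, the replacement increases neither $q_{h+1}$ nor $u_{h+1}$. By monotonicity it does not increase $u_n$, contrary to our choice of minimizer.

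To bound $\mu$, let $\xi$ be a random variable on $\{0,\dots,m-1\}$ with weights $\omega_k=y^{\max\{k-(m-s),0\}}$. These weights sum to $Z_s(p)$, and

$$\mu=\mathbb E\max\{\xi,m-s\}\ge\mathbb E\xi,\qquad \omega_{k+1}/\omega_k\ge d/(d+1).$$

If weights $\nu_k$ have $\nu_k/\omega_k$ nonincreasing, their distribution is stochastically smaller than that of $\xi$, so its mean is at most $\mathbb E\xi$. We can now exclude three cases.

- If $j\ge s$, then $\mu\ge m-s\ge d\ge d/j$.
- If $j\ge3$, take $\nu_k=\max\{d+1-k,0\}$. This distribution has mean $d/3$, so $\mu\ge d/j$.
- If $j=2$ and $s=3$, then $\mu\ge m-3\ge d/2$ for $m\ge4$. For $m=3$, we have $d=1$, and $\nu=(4,2,1)$ gives $\mu\ge4/7>d/2$.

Thus, for $h<n$, we have $s_h\le s_{h+1}$ and $s_h\le3$, and no two consecutive entries equal 3. The chosen minimizer belongs to $\mathcal S$.

*4) Achievability:* Let $\underline s\in\mathcal S$ and use (10), so that $p_h=a_h=q_h$. We have $q_1\ge q_0$, and $1/Z_s(p)$ is nondecreasing in both $s$ and $p$. Induction gives $q_0\le q_1\le\dots\le q_n$. Put

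$$g_h=b_h(q_{h-1})+q_{h-1}(1-q_h),\qquad E_h=\sum_{i>h}X_ig_i .$$

By (9) and (12), $u_h=g_h+q_hu_{h-1}$, so $u_n=E_0+X_0q_0$.

The last fraction served in hop $h$ has size $X_h$. Hence every fraction $w$ in that hop has $1-X_h-L(w)\ge0$. We claim that

$$\sigma(w)\le E_h-q_h\big(1-X_h-L(w)\big).\tag{14}$$

This holds for $h=n$, and we use the same order of induction as in Lemma 3. By $q_h\ge q_{h-1}$, (6), and $X_{h-1}=q_hX_h$, the first term of (1) satisfies

$$\begin{aligned}\sigma(w)+x_w\alpha_{h,k}&\le E_h-q_{h-1}\big(1-X_h-L(w)\big)+q_{h-1}x_wA_{h,k}+X_hb_h(q_{h-1})\\&=E_{h-1}-q_{h-1}\big(1-X_{h-1}-L(wk)\big).\end{aligned}$$

The second term obeys the same bound by (14) for $v$ and (6). This proves (14).

The last fraction in hop 0 therefore starts by time $E_0$ and finishes by time $E_0+X_0q_0=u_n$. Together with (13) and part 3, this proves the theorem.

## REFERENCES

[1] G. Yang, M. Haenggi, and M. Xiao, "Traffic allocation for low-latency multi-hop networks with buffers," *IEEE Trans. Commun.*, vol. 66, pp. 3999–4013, 2018; arXiv:1711.08363.

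[2] G. Yang, M. Xiao, M. Alam, and Y. Huang, "Low-latency heterogeneous networks with millimeter-wave communications," arXiv:1801.09286, 2018.

[3] V. Bharadwaj, D. Ghose, V. Mani, and T. G. Robertazzi, *Scheduling Divisible Loads in Parallel and Distributed Systems*. IEEE Computer Society Press, 1996.

[4] C. N. Potts and K. R. Baker, "Flow shop scheduling with lot streaming," *Oper. Res. Lett.*, vol. 8, 1989.

[5] C. A. Glass and C. N. Potts, "Structural properties of lot streaming in a flow shop," *Math. Oper. Res.*, vol. 23, no. 3, 1998.

[6] R. Y. Wang, A. Krishnamurthy, R. P. Martin, T. E. Anderson, and D. E. Culler, "Towards a theory of optimal communication pipelines," Univ. of California, Berkeley, Tech. Rep. UCB/CSD-98-981, 1998.

[7] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

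[8] S. Hou and H. Hoogeveen, "The three-machine proportionate flow shop problem with unequal machine speeds," *Oper. Res. Lett.*, vol. 31, 2003.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
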